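# Changing the Dyson Index by a Small Double Trace Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a double trace term with a fixed continuous kernel to the Gaussian ensemble of Dyson index $\beta$, with the spectrum confined to an interval around the semicircle. For every $0<\beta'<\beta$ and $\gamma<1/2$ we construct a kernel of arbitrarily small $C^\gamma$ norm for which the semicircle remains a stable saddle point, while the level spacings, averaged over the spectrum, become those of index $\beta'$. In particular a unitary ensemble can have the spacings of the orthogonal one. The same kernel changes the short distance coefficient of the Iso–Kavalov saddle point correlator from $1/\beta$ to $1/\beta'$. For $\beta=2$ the exponent $1/2$ is optimal: a stable kernel with a larger Hölder exponent leaves the averaged spacings unchanged.

## 1 Introduction

Large invariant random matrices show two kinds of universality. Bulk level spacings depend only on the Dyson index $\beta$, which is $1$, $2$ or $4$ for the orthogonal, unitary and symplectic classes. The smoothed density correlator of a one-cut single trace model depends only on $\beta$ and the end points of the spectrum [1, 2].

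Iso and Kavalov [3] found that the second statement fails when a finite sum $\frac12\sum\omega_{ab}\,{\rm tr}W_a(M)\,{\rm tr}W_b(M)$ is added to the potential. Their correction has finite rank, so the singularity $-1/(\beta\pi^2(x-y)^2)$ survives (their $\lambda$ is $\beta/2$). They called this weak universality and suggested that it erodes as more products are added. We ask how much of the short distance behavior can be lost when the sum is infinite but converges to a continuous kernel.

For analytic interactions the large $N$ expansion was proved by Borot, Guionnet and Kozlowski [4]. Götze and Venker [5, 6] proved local universality for analytic translation invariant pair interactions in a sufficiently convex potential. They proposed that, given some smoothness, only the order of vanishing of the joint density at coinciding points matters. Invariant ensembles with other statistics are known [7, 8]. In particular Vivo and Majumdar [8] lower the index by dividing the weight by a power of the Vandermonde determinant, which is singular and changes that order of vanishing. A continuous kernel leaves the order equal to $\beta$ for every $N$. We show that it can change the index nevertheless.

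Let $I=[-3,3]$ and let $\rho$ be the semicircle law on $[-2,2]$. For $x\in I^N$ put
$$X=\sum_i\delta_{x_i}-N\rho,\qquad \mathcal E(x)=-\sum_{i\ne k}\log|x_i-x_k|+\frac N2\sum_i x_i^2 .$$
For a symmetric kernel $h$ write $h(\mu,\nu)=\iint h\,d\mu\,d\nu$ and $h[\nu]=h(\nu,\nu)$. We study
$$P^h_\beta(dx)\ \propto\ e^{-\frac\beta2\mathcal E(x)-h[X]}\,dx\quad\text{on } I^N,\qquad G_\beta=P^0_\beta .\tag{1}$$
For $h(u,v)=\frac12\sum\omega_{ab}W_a(u)W_b(v)$ this is the model of [3] with a Gaussian potential, after subtracting from each $W_a$ its mean under $\rho$.

Call a signed measure *neutral* if it has total mass zero and a bounded density. For compactly supported neutral $\nu$,
$$D[\nu]=-\iint\log|u-v|\,d\nu\,d\nu=\int_0^\infty|\hat\nu(\xi)|^2\frac{d\xi}{\xi}.$$
We call $h$ *stable* if, for some $\theta\in(0,1)$ and all neutral $\nu$ on $I$,
$$\beta D[\nu]+2h[\nu]\ \ge\ \theta\beta D[\nu].\tag{2}$$
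This is a quantitative, positive form of the condition $\det\Omega\neq0$ of [3]. The saddle point formula for the variance of ${\rm tr}f(M)$ is
$$\mathcal V_h(f)=\sup_\nu\Big\{2\int f\,d\nu-\beta D[\nu]-2h[\nu]\Big\},\tag{3}$$
with $\nu$ neutral on $[-2,2]$. For $h$ of finite rank it is the correlator of [3] integrated against $f(x)f(y)$.

Let $g_1,\dots,g_{N-1}$ be the consecutive gaps. For a continuous, compactly supported function $\Phi$ on $[0,1]\times(0,\infty)^k$ put
$$S_\Phi=\frac1N\sum_{i=1}^{N-k}\Phi\big(i/N,\,Ng_i,\dots,Ng_{i+k-1}\big).$$
An ensemble *has the spacings of index $\beta'$* if $S_\Phi-\int S_\Phi\,dG_{\beta'}\to0$ in probability as $N\to\infty$, for all $k$ and $\Phi$. For $\beta'=1,2,4$ this gives the Gaudin–Mehta spacing laws [9].

**Theorem 1.** *Let $0<\beta'<\beta$, $0<\gamma<1/2$ and $\varepsilon>0$. There is a symmetric kernel $h$, independent of $N$, with $\|h\|_{C^\gamma(I^2)}\le\varepsilon$ and stable with $\theta=\beta'/\beta$, such that:*

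*(a) the eigenvalue density of $P^h_\beta$ converges to $\rho$, and $P^h_\beta$ has the spacings of index $\beta'$;*

*(b) if $f\neq0$ is smooth with compact support and $f_k(u)=f(e^ku)$, then $\mathcal V_h(f_k)/\mathcal V_0(f_k)\to\beta/\beta'$ as $k\to\infty$.*

**Theorem 2.** *Let $\beta=2$. If $h\in C^\gamma(I^2)$ is symmetric and stable and $\gamma>1/2$, then $P^h_2$ has the spacings of index $2$.*

Section 2 collects what we need about the Gaussian ensembles. Theorem 1 is proved in section 3 and Theorem 2 in section 4. Section 5 discusses the mechanism and the limits of the results. The auxiliary estimates are proved in Appendices A and B.

## 2 Single Trace Matrix Model

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-N^a}$ for some $a>0$ and all large $N$. Constants $C,a>0$ do not depend on $N$ and may change from line to line. Throughout, $N$ is large.

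Expansion around the semicircle gives
$$\mathcal E(x)=-\iint_{u\ne v}\log|u-v|\,dX\,dX+2N\sum_i\zeta(x_i)+{\rm const},\tag{4}$$
where $\zeta(u)=u^2/4-1/2-\int\log|u-v|\,\rho(dv)$. This function is nonnegative, and $\zeta(u)\le C(|u|-2)_+^{3/2}$ on $I$.

We use the rigidity theorem of Bourgade, Erdős and Yau [10, Theorem 2.4]. For the Gaussian ensemble on the whole line and any $\beta,\xi>0$, it states that w.o.p. the $k$-th eigenvalue lies within $N^{-2/3+\xi}\min(k,N+1-k)^{-1/3}$ of the $k/N$ quantile of $\rho$. The walls at $\pm3$ therefore change the law by at most $e^{-N^a}$ in total variation. It also gives the first of the following properties, which hold for all $\beta>0$ and $\eta>0$.

**(G1)** W.o.p. under $G_\beta$, $\ \sup_u|X((-\infty,u])|\le N^\eta$ and $\max_i|x_i|\le2+N^{-1/2}$.

**(G2)** The density of $G_\beta$ on $I^N$ is at most $e^{CN}$.

**(G3)** For $0<s\le1/N$, the expected number of pairs $i\neq k$ with $|x_i-x_k|<s$ is at most $N^{2+\eta}s$.

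**(G4)** For each $\Phi$, each continuous $f$ and each $\delta>0$, the events $|S_\Phi-\int S_\Phi\,dG_\beta|>\delta$ and $|\int f\,dX|>\delta N$ have $G_\beta$-probability at most $e^{-aN}$.

For $\beta=2$ we need two more.

**(G5)** If $G_2(A)>0$ and $\nu$ is the conditional mean of $X$ given $A$, then $D[\nu]\le-\log G_2(A)+C\log N$.

**(G6)** If $h$ is Hölder continuous, then $\int h[X]\,dG_2=o(N)$.

## 3 Multi Trace Matrix Model with a Rough Kernel

### 3.1 The kernel

We use the standard decomposition of the logarithm into scales. Take a smooth, even, nonnegative, positive definite function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$. Put
$$K_j(u)=\int_{e^j}^{e^{j+1}}\chi(tu)\frac{dt}t=K_0(e^ju),\qquad j\in\mathbb Z .$$
Then $0\le K_j\le K_j(0)=1$, and $K_j(u)=0$ for $|u|\ge e^{-j}$. We regard $K_j$ as the positive definite kernel $K_j(u-v)$. For an integer $j_0\ge0$, Frullani's integral gives
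$$-\log|u|=L(u)+\sum_{j\ge j_0}K_j(u),\qquad L(u)=\int_0^{e^{j_0}}\big(\chi(tu)-\chi(t)\big)\frac{dt}t .\tag{5}$$
The function $L$ is smooth, and $L[\nu]=\sum_{j<j_0}K_j[\nu]\ge0$ for measures of total mass zero.

Fix $\tau\in(2\gamma,1)$, and set $n_j=\lceil e^{\tau j}\rceil$ and $c=(\beta-\beta')/2$. Let $W_{j\alpha}$, for $j\ge0$ and $1\le\alpha\le n_j$, be independent centered Gaussian processes with covariance $K_j$. Their paths are smooth. The symbol $\mathbb E$ denotes the average over these functions. Define
$$\hat K_j(u,v)=\frac1{n_j}\sum_{\alpha}W_{j\alpha}(u)W_{j\alpha}(v),\qquad h=c\sum_{j\ge j_0}(\hat K_j-K_j).\tag{6}$$

To check regularity, let $\Delta_j(u,v)=(\hat K_j-K_j)(e^{-j}u,e^{-j}v)$ on $(e^jI)^2$. At each point, $\Delta_j$ and its derivatives are averages of $n_j$ independent centered variables with bounded moments. Their $L^p$ norms are thus at most $C_pn_j^{-1/2}$. The embedding $W^{2,p}\subset C^1$ for $p>2$, applied on $O(e^{2j})$ unit squares, gives
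$$\mathbb E\|\Delta_j\|_{C^1}\le C_p\,e^{2j/p-\tau j/2}.$$
Taking $p$ large, we find $\sum_je^{\gamma j}\|\Delta_j\|_{C^1}<\infty$ almost surely. Hence, almost surely,
$$\sum_j\|\hat K_j-K_j\|_{C^\gamma}<\infty,\qquad\|\hat K_j-K_j\|_\infty=O(e^{-\gamma j}).\tag{7}$$
So $\|h\|_{C^\gamma}\le\varepsilon$ once $j_0$ is large. By (5), for neutral $\nu$,
$$\beta D[\nu]+2h[\nu]=\beta'D[\nu]+2cL[\nu]+2c\sum_{j\ge j_0}\hat K_j[\nu]\ \ge\ \beta'D[\nu],\tag{8}$$
which is the claimed stability.

We shall prove (a) and (b) almost surely for each fixed $j_0$. They then hold almost surely for all $j_0$ at once, and Theorem 1 follows by choosing one realization and a large $j_0$.

### 3.2 Reduction to the partition function

Write $Q=G_{\beta'}$. Fix $\kappa>0$ with $\tau(1+\kappa)\le1-10\kappa$, and put
$$j_\pm=\lceil(1\pm\kappa)\log N\rceil,\qquad J=\lceil(2/\gamma)\log N\rceil,\qquad R=\sum_{j>J}K_j .$$
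Scales $j<j_+$ are called *coarse*, and scales $j_+\le j\le J$ are called *fine*.

By (7), the terms $j>J$ contribute $O(N^2e^{-\gamma J})=O(1)$ to $h[X]$. Also $N^2\|R*\rho\|_\infty=O(1)$. Insert (5) into (4), and note that the diagonal terms of $L$ and $K_j$ are constants. The terms $K_j[X]$ then cancel in $c\,\mathcal E+h[X]$, and we obtain
$$\frac{dP^h_\beta}{dQ}=e^{O(1)}\,\frac{e^{-cB-H}}Z,\qquad Z=\int e^{-cB-H}dQ,\tag{9}$$
where
$$B=L[X]+2N\sum_i\zeta(x_i)+\sum_{i\ne k}R(x_i-x_k)+\sum_{j_0\le j<j_+}\hat K_j[X],\qquad H=c\sum_{j\ \rm fine}\hat K_j[X].$$
Both $B$ and $H$ are nonnegative. The $O(1)$ term is bounded uniformly in $N$ and $x$ for a given realization.

For fixed $x$, the variable $\int W_{j\alpha}\,dX$ is Gaussian with variance
$$\sigma_j^2(x)=K_j[X]=N+\sum_{i\ne k}K_j(x_i-x_k)+O(N^2e^{-j}).\tag{10}$$
Put $b_j=c/n_j$ and
$$\Lambda(t)=\sum_{j\ \rm fine}\frac{n_j}2\log(1+2tb_jN).$$
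The function $s\mapsto\frac{n_j}2\log(1+2tb_js)$ is increasing and $tc$-Lipschitz on $s\geq0$. The sum in (10) is nonnegative. Hence for every $x$ and $0\le t\le2$,
$$\mathbb E\,e^{-tH(x)}=\prod_{j\ \rm fine}\big(1+2tb_j\sigma_j^2(x)\big)^{-n_j/2}\le e^{-\Lambda(t)+CN^{1-\kappa}}.\tag{11}$$

The main work is the matching lower bound on $Z$. Let
$$T(x)=\sum_{j\ge j_+}\sum_{i\ne k}K_j(x_i-x_k).$$

**Lemma 1.** *W.o.p. over the coarse functions there is a set $U\subset I^N$, depending only on them, such that $Q(U)\ge\exp(-N^{1-\kappa/2})$, and such that $B\le CN^{1-\kappa/2}$ and $T\le N^{1-\kappa/2}$ on $U$.*

**Lemma 2.** *Let $U$ be a fixed set with $Q(U)\ge e^{-N}$ on which $T\le N^{1-\kappa/2}$, and let $Q_U=Q(\,\cdot\,|U)$. Put $\delta=(\log N)^{-1/4}$. Then w.o.p. over the fine functions, uniformly in $U$,*
$$\int e^{-H}dQ_U\ \ge\ e^{-\Lambda(1)-C\delta N}.$$

*Proof of Theorem 1(a).* The coarse and fine functions are independent. The two lemmas and the Borel–Cantelli lemma give $Z\ge e^{-\Lambda(1)-o(N)}$ almost surely.

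Let $A_N$ be nonrandom events with $Q(A_N)\le e^{-aN}$. By (11), Markov's inequality and Borel–Cantelli, almost surely
$$\int_{A_N}e^{-H}dQ\le e^{-\Lambda(1)-aN/2}$$
for all large $N$. Since $B\ge0$, (9) gives $P^h_\beta(A_N)\le e^{-aN/2+o(N)}$.

Apply this to the events in (G4) for $Q$, with rational thresholds and with $\Phi$ and $f$ in countable uniformly dense families. Uniform approximation then covers all $\Phi$ and $f$. ∎

### 3.3 Coarse scales

There are far fewer than $N$ coarse traces. We make them small by moving a few eigenvalues.

*Proof of Lemma 1.* Put $\eta=\kappa/8$. By (G3), $\int T\,dQ\le CN^{1-\kappa+\eta}$. So the set $\mathcal G$ on which (G1) holds and $T\le N^{1-\kappa/2}$ has $Q(\mathcal G)\ge1/2$. Whenever $\sup_u|X((-\infty,u])|\le N^\eta+1$, integration by parts gives
$$|K_j(X,\delta_u)|\le CN^\eta,\qquad K_j[X]\le CN^{2\eta}e^j,\qquad L[X]\le CN^{2\eta}.\tag{12}$$
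On $\mathcal G$ we also have $N\sum\zeta(x_i)\le CN^{1/4+\eta}$.

*The available moves.* Fix $x\in\mathcal G$. Let $\ell=e^{-j_-}$, so that $N\ell\asymp N^\kappa$, and let $r=\lfloor N^{1-4\kappa}\rfloor$. Then $5r\ell<1$. Every interval of length $\ell$ contains at most $CN^\kappa$ eigenvalues, and at least one if it lies in $[0,1]$.

For $0\le p<r$ choose an eigenvalue $u_p\in[5p\ell,(5p+1)\ell]$. Choose also a point $u_p'\in[(5p+2)\ell,(5p+3)\ell]$ at distance at least $1/(CN)$ from all eigenvalues, with $u'_p-u_p\in N^{-2}\mathbb Z$. Taking the leftmost choices makes them measurable functions of $x$.

For a set $\Gamma$ of indices, let $x^\Gamma$ be obtained by moving $u_p$ to $u_p'$ for all $p\in\Gamma$, and let $X^\Gamma$ be the corresponding measure. The counting function changes by at most one, so (12) still holds. The sum $\sum\zeta(x_i)$ is unchanged. Since $1/(CN)>e^{-j_+}$, the quantity $T$ does not increase.

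Consider a pair containing a moved point, with new distance $d\ge1/(CN)$. Its logarithmic energy increases by at most $\log(1+6\ell/d)\le\min(C\log N,6\ell/d)$. Summing over intervals of length $\ell$, and adding the change $O(rN\ell)$ of the potential, we get
$$\mathcal E(x^\Gamma)\le\mathcal E(x)+CrN^\kappa\log N.\tag{13}$$

*The choice of $\Gamma$.* Collect the functions with $j_-\le j<j_+$ into a vector $w(u)\in\mathbb R^m$. Here
$$N^{\tau(1-\kappa)}\le n_{j_-}\le m\le CN^{1-10\kappa},\qquad m\le CN^{2\kappa}n_{j_-}.$$
The $2r$ points $u_p,u_p'$ are at least $\ell$ apart. Hence the vectors $v_p=w(u'_p)-w(u_p)$ are independent Gaussians with covariance twice the identity.

Write $\int w\,dX=Y+Y'$, where $Y'$ is the conditional mean given the $v_p$. Then $Y$ is independent of the $v_p$. Each of $Y$ and $Y'$ has independent Gaussian coordinates. By (12) their variances are at most $CN^{1+\kappa+2\eta}$ and $CrN^{2\eta}$ respectively. So w.o.p.
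$$|Y|\le CN^{1-9\kappa/2+\eta}=o(r),\qquad|Y'|^2\le CmrN^{2\eta}.$$

Let $\mathbf e$ be a unit vector with $Y=|Y|\mathbf e$, chosen as a function of $Y$. W.o.p. all the numbers $v_p\cdot\mathbf e$ have modulus at most $N^\eta$, and the negative ones sum to less than $-r/4$. Put the indices with $v_p\cdot\mathbf e<0$ into $\Gamma$ one at a time, and stop as soon as $|Y|+\sum_{p\in\Gamma}v_p\cdot\mathbf e\le0$. The component of $Y+\sum_\Gamma v_p$ along $\mathbf e$ then has modulus at most $N^\eta$.

Given $Y$, the components of the $v_p$ orthogonal to $\mathbf e$ are independent of $\Gamma$. Their sum over $\Gamma$ has squared length at most $4mr$ w.o.p. Therefore
$$\sum_{j_-\le j<j_+}\hat K_j[X^\Gamma]\le\frac1{n_{j_-}}\Big|Y+Y'+\sum_{p\in\Gamma}v_p\Big|^2\le CN^{1-2\kappa+2\eta}.$$

The functions with $j<j_-$ are independent of $\Gamma$. For these, w.o.p. $\hat K_j[X^\Gamma]\le N^\eta K_j[X^\Gamma]$, so by (12) they contribute at most $CN^{1-\kappa+3\eta}$. Finally $\sum_{i\neq k}R\le T$. Altogether $B(x^\Gamma)\le CN^{1-\kappa/2}$ w.o.p., uniformly in $x\in\mathcal G$.

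*The measure of the image.* By Fubini's theorem and Markov's inequality, w.o.p. the construction succeeds on a subset of $\mathcal G$ of measure at least $1/4$. The displacement $x^\Gamma-x\in\mathbb R^N$ takes at most $N^{3r}$ values. One value is therefore used successfully on a set of measure at least $N^{-3r}/4$. Let $U$ be the translate of that set by that value. By (13),
$$Q(U)\ge\tfrac14N^{-3r}e^{-CrN^\kappa\log N}\ge\exp(-N^{1-\kappa/2}).\qquad∎$$

### 3.4 Fine scales

The fine traces outnumber the eigenvalues, so they cannot be treated in this way. They form a spin glass of Hopfield type with the repulsive sign. We use Gaussian concentration and integration by parts, as is usual for such models [11].

*Proof of Lemma 2.* For $0\le t\le1$ put
$$F(t)=-\log\int e^{-tH}dQ_U,\qquad\varphi(t)=\mathbb EF(t).$$
Let $\langle\cdot\rangle$ denote the average over independent copies $x,x'$ drawn from the measure proportional to $e^{-tH}Q_U$. By (10), for fine $j$,
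$$|\sigma_j^2(x)-N|\le CN^{1-\kappa/2}\qquad(x\in U).\tag{14}$$
All the estimates below are uniform in $t$ and $U$.

*Concentration.* Expand the fine functions in independent standard Gaussian variables. For any probability measure $\mu$ on $U$, the quantity $(\int H\,d\mu)^{1/2}$ is a seminorm in these variables. Its squared Lipschitz constant is at most $\sup_{j,x}b_j\sigma_j^2(x)\le CN^{1-\tau}$. The Gibbs variational principle gives
$$\sqrt{F(t)}=\inf_\mu\Big(t\int H\,d\mu+{\rm Ent}(\mu|Q_U)\Big)^{1/2},$$
so $\sqrt{F(t)}$ obeys the same Lipschitz bound. Hence w.o.p. $\sqrt{F(t)}\le\sqrt{\varphi(t)}+N^{1/2-\tau/3}$. Jensen's inequality gives $\varphi(t)\le CN\log N$, and so
$$F(t)\le\varphi(t)+N^{1-\tau/4}\quad\text{w.o.p.}\tag{15}$$

*Overlaps.* Let $q_j(x,x')=K_j(X,X')$. Let $\mathcal B\subset U^2$ be the set where $|q_j|>\delta N$ for some fine $j$. Let $N_*$ count the $x_i$ lying within $e^{-j_+}$ of some $x'_k$. The Cauchy–Schwarz inequality for the kernel $K_j$ gives
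$$|q_j|\le\sqrt{\big(N_*+T(x)\big)\big(N+T(x')\big)}+CN^{1-\kappa}.$$
Thus $N_*\ge\delta^2N/4$ on $\mathcal B$. For fixed $x'$, these $N_*$ points lie in a set of length at most $2N^{-\kappa}$. By (G2) and a union bound over their labels,
$$(Q_U\otimes Q_U)(\mathcal B)\le e^{CN}N^{-\kappa\delta^2N/4}=e^{CN-\frac\kappa4N\sqrt{\log N}}.\tag{16}$$

Put $a_j=tb_jN$. Since $n_j$ grows geometrically,
$$2\Lambda(t)-\Lambda(2t)=\sum_j\frac{n_j}2\log\Big(1+\frac{4a_j^2}{1+4a_j}\Big)\le C\sum_jn_j\min(a_j^2,\sqrt{a_j})\le CN.\tag{17}$$
Suppose that
$$\varphi(t)\le\Lambda(t)+N.\tag{18}$$
Then $F(t)\le\Lambda(t)+2N$ w.o.p. by (15). By (11) and Cauchy–Schwarz, $\mathbb E\,e^{-tH(x)-tH(x')}\le e^{-\Lambda(2t)+N}$. Together with (16) and (17) this gives
$$\mathbb E\langle1_{\mathcal B}\rangle\le e^{-N^a}+e^{2\Lambda(t)-\Lambda(2t)+5N}(Q_U\otimes Q_U)(\mathcal B)\le2e^{-N^a}.\tag{19}$$

*Integration by parts.* Fix a fine index $(j,\alpha)$ and let $\xi(x)=\int W_{j\alpha}\,dX$. This Gaussian process has covariance $q_j$ and enters $H$ as $b_j\xi^2$. Integrating one factor $\xi$ by parts, we find
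$$\mathbb E\langle\xi^2\rangle=\mathbb E\langle\sigma_j^2\rangle-2tb_j\,\mathbb E\langle\sigma_j^2\xi^2\rangle+2tb_j\,\mathbb E\langle q_j(x,x')\xi(x)\xi(x')\rangle .$$
We have $|\xi|\le2N\|W_{j\alpha}\|_\infty$, $|q_j|\le2N$ and $\mathbb E\|W_{j\alpha}\|^4_\infty\le Ce^j\le N^C$. By (19), the set $\mathcal B$ contributes at most $1$ to the last term. Its complement contributes at most $2a_j\delta\,\mathbb E\langle\xi^2\rangle$. With (14) we obtain
$$\mathbb E\langle\xi^2\rangle\le\frac{N+CN^{1-\kappa/2}}{1+2a_j(1-2\delta)}.$$
Now $\varphi'(t)=\sum_{j,\alpha}b_j\mathbb E\langle\xi^2\rangle$, while $\Lambda'(t)=\sum_jcN/(1+2a_j)$. Hence, whenever (18) holds and $t>0$,
$$\varphi'(t)-\Lambda'(t)\le C\delta N\sum_j\min(a_j,a_j^{-1})+CN^{1-\kappa/2}\log N\le C\delta N .$$
We have $\varphi(0)=\Lambda(0)=0$ and $C\delta<1$. By continuity, (18) therefore holds on all of $[0,1]$, and $\varphi(1)\le\Lambda(1)+C\delta N$. The lemma follows from (15). ∎

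### 3.5 The smoothed correlator

*Proof of Theorem 1(b).* Let $\mathcal V_*$ be the supremum of $2\int f\,d\nu-\beta D[\nu]$ over all compactly supported neutral $\nu$ on the line. It is positive and finite. By mollification it may be computed on a fixed countable family of smooth $\nu\neq0$. By (8) and the scale invariance of $D$,
$$\mathcal V_h(f_k)\le\frac\beta{\beta'}\mathcal V_0(f_k)\le\frac\beta{\beta'}\mathcal V_* .$$
It suffices to show, almost surely for each $\nu$ in the family, that
$$\liminf_k\mathcal V_h(f_k)\ge2\int f\,d\nu-\beta'D[\nu].\tag{20}$$

Take an integer $A\geq 1$ such that $f$ and $\nu$ are supported in $[-e^A,e^A]$. Let $\nu_0$ be the image of $\nu$ under $u\mapsto e^{-k}u$. Let $\nu_1,\dots,\nu_r$ be its translates by positive multiples of $4e^{A-k}$ that lie in $[0,1]$, so that $r\asymp e^k$.

The vectors $v_p=(\int W_{j\alpha}\,d\nu_p)_{|j-k|\le A,\ \alpha\le n_j}$ are independent, identically distributed Gaussians of dimension $m\asymp e^{\tau k}$. Normalize their coordinates to unit variance. Except with probability summable in $k$, we have $|v_0|^2\le2m$, and the matrix with columns $v_1,\dots,v_r$ has smallest singular value at least $\sqrt r/2$. Least squares then gives
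$$v_0=\sum_{p\ge1}z_pv_p,\qquad|z|^2\le8m/r\le Ce^{-(1-\tau)k}.$$

Put $\tilde\nu=\nu_0-\sum_{p\geq1}z_p\nu_p$. Then $\int f_k\,d\tilde\nu=\int f\,d\nu$, and $\hat K_j[\tilde\nu]=0$ for $|j-k|\le A$. Neutrality gives $|D(\nu_p,\nu_{p'})|\le C/(1+|p-p'|^2)$, so $D[\tilde\nu-\nu_0]\le C|z|^2$. Also $K_j[\nu_0]=K_{j-k}[\nu]\le Ce^{-|j-k|}$. It follows that $D[\tilde\nu]\to D[\nu]$ and $L[\tilde\nu]\to0$.

The functions at the remaining scales are independent of $z$. Given $z$, their total contribution $\sum\hat K_j[\tilde\nu]$ has mean at most $\sum_{|i|>A}K_i[\nu]+o(1)$. Its variance $2\sum K_j[\tilde\nu]^2/n_j$ is exponentially small in $k$. So almost surely its upper limit is at most $\sum_{|i|>A}K_i[\nu]$. Insert $\tilde\nu$ into (3), use (8), and let $A\to\infty$. This proves (20). The exceptional null sets depend only on $\nu$ and $A$, so one realization serves all $f$. ∎

## 4 Multi Trace Matrix Model with a Regular Kernel

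We now show that above exponent $1/2$ the eigenvalues can generate only $e^{o(N)}$ essentially different effective potentials. The counting is Maurey's empirical method [12]. Partitioning a Gibbs measure by its effective field is an idea from the theory of low complexity measures [13, 14].

*Proof of Theorem 2.* We may assume $\gamma<1$. Choose $\eta>0$ with $(1-\eta)(\gamma+\frac12)>1$. Divide $I$ into $m=\lceil N^{1-\eta}\rceil$ equal cells, and let $y^*$ be the center of the cell containing $y$.

Consider the field $\phi_x(u)=\sum_ih(u,x_i)$. Round each $x_i$ to a point $y_i$ of the grid $N^{-4}\mathbb Z\cap I$. Then
$$\phi_x(u)=\sum_ih(u,y_i^*)+\sum_i\big(h(u,y_i)-h(u,y_i^*)\big)+O(1/N).$$
Each term of the second sum is $O(m^{-\gamma})$. Replace that sum by $N/m$ times the sum of $m$ of its terms, drawn independently and uniformly. By Hoeffding's inequality and a union bound, some draw has error at most $CNm^{-\gamma-1/2}\sqrt{\log N}$ at every grid point $u$. Between grid points the error grows by $O(1/N)$. So the error is uniformly at most $N^{-a}/2$ for some $a>0$.

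The approximating function is determined by $m$ occupation numbers and $m$ grid points. There are at most $(N+1)^m(7N^4)^m=e^{o(N)}$ possibilities. We can therefore partition $I^N$ into $e^{o(N)}$ Borel classes such that $\|\phi_x-\phi_{x'}\|_\infty\le N^{-a}$ within each class.

Let $A$ be a subset of one class with $G_2(A)>0$, and let $\nu$ be the conditional mean of $X$ given $A$. It is neutral. For $x\in A$ we have $\sup_u|h(\delta_u,X-\nu)|\le N^{-a}$, so
$$|h[X]-h[\nu]|=|h(X+\nu,X-\nu)|\le4N^{1-a}.$$
By stability and (G5),
$$-h[\nu]\le(1-\theta)D[\nu]\le-(1-\theta)\log G_2(A)+C\log N .$$
Hence $\int_Ae^{-h[X]}dG_2\le e^{o(N)}G_2(A)^\theta$. Summing over the classes extends this bound to every event $A$.

By Jensen's inequality and (G6), $\int e^{-h[X]}dG_2\ge e^{-o(N)}$. Thus, uniformly in $A$,
$$P_2^h(A)\le e^{o(N)}\,G_2(A)^\theta .$$
The theorem now follows from (G4). ∎

## 5 Discussion

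The kernel (6) removes part of the logarithmic repulsion at each scale and replaces it by products of traces. For a single pair of eigenvalues the replacement is almost exact, which is why $h$ is small. But it uses only about $e^{\tau j}$ traces where there are $e^j$ density modes, and the other eigenvalues can screen so few traces. The part of the repulsion that they carry then drops out of the spacings and out of the short distance correlator. The mechanism is the one behind weak universality in [3], where finitely many traces leave the singularity untouched. Here it shows that weak universality does not extend to infinite sums, even small and stable ones.

Screening requires $\tau<1$, and the sampling error $n_j^{-1/2}$ then limits the Hölder exponent to less than $1/2$. Theorem 2 shows that in the unitary class no other stable kernel can exceed $1/2$.

Several questions are left open. We do not treat $\gamma=1/2$, and for $\beta\ne2$ we prove only the negative result. Spacings are averaged over macroscopic parts of the spectrum. Theorem 1(b) concerns the saddle point formula (3), and we have not shown that (3) is the limit of the true variance for such rough kernels. Finally, our kernel is not a function of $x-y$, so it does not decide the translation invariant conjecture of [5].

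## Appendix A

We prove (G2)–(G4). For (G2) and (G3) we may work on the whole line, since the walls change the normalization by a factor $1+o(1)$.

**(G2).** The maximum of $e^{-\mathcal E}$ is attained at the scaled Hermite zeros. This maximum and the normalization are classical [9]:
$$\max e^{-\mathcal E}=(Ne)^{-N(N-1)/2}\prod_{k\le N}k^k,$$
$$Z_\beta=\int_{\mathbb R^N}e^{-\beta\mathcal E/2}dx=(2\pi)^{N/2}\Big(\frac{\beta N}2\Big)^{-\frac N2-\frac{\beta N(N-1)}4}\prod_{k\le N}\frac{\Gamma(1+k\beta/2)}{\Gamma(1+\beta/2)}.\tag{A.1}$$
By Stirling's formula, both $\max e^{-\beta\mathcal E/2}$ and $Z_\beta$ equal $e^{O(N)}N^{\beta N/2}\prod_k\big(k/(Ne)\big)^{k\beta/2}$.

**(G3).** Let $\psi_s(u)=\max(-1,\min(1,u/s))$ and $\psi=\psi_s-\psi_{1/N}$. Then $\psi$ is odd, bounded by $1$, and supported in $[-1/N,1/N]$. Put $v(u)=\sum_k\psi(u-x_k)$. Integration by parts along the vector field $(v(x_i))_i$ shows that
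$$\sum_{i\ne k}\psi'(x_i-x_k)+\beta\sum_{i<k}\frac{v(x_i)-v(x_k)}{x_i-x_k}-\frac{\beta N}2\sum_{i<k}(x_i-x_k)\psi(x_i-x_k)$$
has mean zero. There are no boundary terms, because the density vanishes at coinciding points.

Let $\Pi$ be the number of pairs in (G3), and let $n_*$ be the largest number of eigenvalues in an interval of length $2/N$. The first sum is at least $\Pi/s-N^2n_*$. The last sum is at most $n_*$.

The function $v$ is bounded by $n_*$, and it is an increasing function minus an $Nn_*$-Lipschitz one. Each quotient in the middle sum is therefore at least $-n_*\min(N,2/|x_i-x_k|)$. So that sum is at least $-CN^2n_*^2\log N$.

The mean of $\Pi$ is thus at most $CsN^2\log N$ times the mean of $n_*^2$. By rigidity the latter is at most $N^{\eta/2}$.

**(G4).** The bound for $\int f\,dX$ follows from the large deviation principle for the empirical measure. It has speed $N^2$ and a good rate function vanishing only at $\rho$ [15, Theorem 2.6.1].

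For $S_\Phi$ we use convexity of the energy in the gaps, an idea also used in [16]. By approximation we may take $\Phi\in C^1$. The ordered configurations in $I^N$ form a convex set on which every term of $\mathcal E$ is convex. For two such configurations put $d_i=\min(1,|\log(g_i/g_i')|)$. Keeping only nearest neighbors,
$$\mathcal E(x)+\mathcal E(x')-2\mathcal E\Big(\frac{x+x'}2\Big)\ge4\sum_i\log\frac{g_i+g_i'}{2\sqrt{g_ig_i'}}\ge a\sum_id_i^2 .$$
Moreover $|S_\Phi(x)-S_\Phi(x')|\le CN^{-1}\sum d_i$. If the values of $S_\Phi$ on two sets $A,A'$ differ by at least $\delta$, the Prékopa–Leindler inequality therefore gives $G_\beta(A)G_\beta(A')\le e^{-a\delta^2N}$. This is exponential concentration around a median. Since $S_\Phi$ is bounded, it also holds around the mean.

## Appendix B

We prove (G5) and (G6). Let $\bar G$ be the Gaussian unitary ensemble on the whole line.

**(G5).** For a real trigonometric polynomial $f$ with mean zero, the Toeplitz determinants of $e^f$ increase with $N$ to the strong Szegő limit [17, Chapter 6]. So for a Haar unitary matrix with eigenvalues $z_i$, the mean of $e^{\sum f(z_i)}$ is at most $\exp\sum_{k\ge1}k|\hat f_k|^2$.

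Combine this with the variational formula for relative entropy and optimize over $f$. A law with mean empirical measure $\mu$ then has entropy at least $N^2\sum_{k\ge1}|\hat\mu_k|^2/k$ relative to the circular unitary ensemble. This lower bound is $N^2$ times the logarithmic energy of $\mu$ minus the uniform measure.

The Cayley transform preserves the logarithmic energy of neutral measures. It takes the uniform measure to the Cauchy law, and the circular ensemble to the density
$$\frac{2^{N^2}}{N!\,(2\pi)^N}\prod_{i\ne k}|x_i-x_k|\prod_i(1+x_i^2)^{-N}.$$
On the line the lower bound reads $N^2\big(D[\mu]+\int\log(1+u^2)\,d\mu-\log2\big)$. Cancelling the common terms, we find for any bounded probability density $p$ on $\mathbb R^N$ with Gaussian decay
$$\int p\log p-\int p\sum_{i\ne k}\log|x_i-x_k|\ \ge\ N^2D[\mu]-\log\big(N!\,(2\pi)^N\big).$$
From (A.1), $\log\big(Z_2/(N!\,(2\pi)^N)\big)=-\frac34N^2+O(\log N)$. Also
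$$D[\mu]+\tfrac12\int u^2d\mu=\tfrac34+D[\mu-\rho]+2\int\zeta\,d\mu .$$
Hence
$${\rm Ent}(p\,|\,\bar G)\ \ge\ N^2D[\mu-\rho]-C\log N.\tag{B.1}$$
Taking $p=G_2(\,\cdot\,|A)$ proves (G5).

**(G6).** Extend $h$ to a bounded $C^\gamma$ function on $\mathbb R^2$. Replacing $G_2$ by $\bar G$ changes the mean of $h[X]$ by $o(1)$. Let $\mathcal K$ be the projection kernel of $\bar G$, and let $\nu(u)=\mathcal K(u,u)-N\rho(u)$. Then
$$\int h[X]\,d\bar G=h[\nu]+\frac12\iint\big(h(u,u)+h(v,v)-2h(u,v)\big)\mathcal K(u,v)^2\,du\,dv .$$
In terms of the orthonormal Hermite functions $\psi_k$ for the weight $e^{-Nu^2/2}$,
$$(u-v)\mathcal K(u,v)=\psi_N(u)\psi_{N-1}(v)-\psi_{N-1}(u)\psi_N(v),\qquad\frac d{du}\mathcal K(u,u)=-N\psi_N\psi_{N-1}.$$
Thus $\iint(u-v)^2\mathcal K^2=2$, while $\iint\mathcal K^2=N$. By Hölder's inequality the double integral is $O(N^{1-\gamma/2})$.

For the first term, the second identity gives $\|\nu'\|_1\le CN$, and (B.1) with $p=\bar G$ gives $D[\nu]\le C\log N$. Mollifying $\nu$ at scale $s$ and using Plancherel's theorem,
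$$\|\nu\|_{L^1(I)}\le CsN+C\sqrt{D[\nu]/s}.$$
The mass of $\nu$ outside $I$ is $o(1)$ by rigidity. Taking $s=N^{-2/3}$, we get $|h[\nu]|\le\|h\|_\infty\|\nu\|_1^2\le CN^{2/3}\log N$. This proves (G6).
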